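\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}
\newtheorem{Lemma}[Definition]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ee}{\mathbf{e}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\conv}{conv}

\title{Stability of Neural Network Approximation: From Barron's Dimension-Free Rate Back to the Curse of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

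\begin{document}
\maketitle

\begin{abstract}
Barron's theorem is the standard explanation of how neural networks escape the curse of dimensionality. Functions of $d$ variables whose Fourier transform has a bounded moment of order $s$ can be approximated with $n$ parameters at the rate $n^{-1/2-s/d}$. DeVore, Hanin, and Petrova asked which approximation rates remain attainable when the approximant must be produced in a Lipschitz stable way. We determine the optimal exponent for the Barron classes in every $L_p$. It equals $1/2+s/d$ for $p=2$, but only $s/d$ for every other $p\in[1,\infty]$. Hence, outside $L_2$, no stable method improves on the exponent of linear approximation, whatever architecture and activation function it uses. In the uniform norm, we also locate the amount of instability that removes the curse. At accuracy $\varepsilon$, the threshold for the Lipschitz constant is $1/\varepsilon$, up to factors polynomial in $d$ and $\log(1/\varepsilon)$. Below it, exponentially many parameters are necessary on Barron's original class. Above it, a convex program yields shallow ReLU networks with about $\varepsilon^{-2}$ neurons.
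\end{abstract}

\section{Introduction}

Neural networks are routinely used to approximate functions of hundreds of variables. In this regime, classical tools such as splines need a number of parameters that is exponential in the dimension $d$. The best-known theoretical account of this contrast is due to Barron \cite{barron92,barron93}: if the Fourier transform of a function has a bounded first moment, then some shallow network with $n$ neurons approximates it with error $O(n^{-1/2})$, in the mean square as well as uniformly. Linear methods only reach the rate $n^{-1/d}$ on the same class.

This is a statement about existence. A network that is actually deployed is the output of an algorithm, and the input of that algorithm is affected by noise and rounding. To trust the result, we want a small change of the input to cause a proportionally small change of the learned function. We study whether the dimension-free rate is compatible with this requirement.

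\subsection{Stable Approximation}

An approximation method consists of two maps. The first, $\Gamma$, assigns $n$ parameters to a target function. The second, $M$, turns the parameters into a function. In deep learning, $\Gamma$ is the training algorithm and $M$ is the realization map of the architecture. Two levels of regularity have been studied.

\paragraph{Continuity}
DeVore, Howard, and Micchelli \cite{dhm} require $\Gamma$ to be continuous. This is a minimal demand, since every real function that can be evaluated to arbitrary precision from approximations of its argument is continuous \cite{weihrauch}. However, continuity gives no quantitative control of perturbations.

\paragraph{Lipschitz stability}
Cohen, DeVore, Petrova, and Wojtaszczyk \cite{cdpw} therefore require both maps to be Lipschitz, with constants that do not grow with $n$. In their survey of neural network approximation, DeVore, Hanin, and Petrova \cite[Section 9.2]{dhp} pose the problem of finding matching upper and lower bounds on approximation rates when both maps are Lipschitz, and note that it is solved only in very special cases. We address this problem for the Barron classes. Our lower bounds use a weaker assumption: $\Gamma$ is continuous, and only the composition $M\circ\Gamma$ has to be Lipschitz. We denote its Lipschitz constant by $\gamma$.

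\subsection{Our Contributions}

Let $\B^s$ be the Barron class of order $s>0$ on $[0,1]^d$. Errors and perturbations are measured in the same norm $L_p$.
\begin{itemize}
\item Theorem \ref{thm:Lp} shows that stability brings back the curse of dimensionality for every $p\neq2$. If $\gamma$ is bounded, or even if $\gamma=n^{o(1)}$, the error on $\B^s$ is at least $n^{-s/d-o(1)}$. To our knowledge, the best previous lower bounds had the exponent $1/2+s/d$.
\item Theorem \ref{thm:upper} provides matching upper bounds. By Corollary \ref{cor:exponent}, the optimal exponent of stable approximation is $1/2+s/d$ for $p=2$ and $s/d$ for all other $p$.
\item For $p=\infty$, Theorem \ref{thm:sup} gives an explicit trade-off between accuracy and stability. Together with Theorem \ref{thm:upper}, it shows that for $\gamma\le\sqrt n$ the optimal error is $n^{-s/d}/\gamma$, up to logarithms and a factor $\gamma^{s/d}$.
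\item Theorem \ref{thm:networks} constructs training maps for shallow ReLU networks that reach accuracy $\varepsilon$ on $\B^1$ with about $\varepsilon^{-2}$ neurons. They have $\gamma=1$ in $L_2$ and $\gamma\approx1/\varepsilon$ in $L_\infty$. By Corollary \ref{cor:threshold}, the second value is essentially the smallest one that avoids exponential size.
\end{itemize}
The efficient networks promised by Barron's theorem thus exist in every $L_p$, but they can be obtained stably only in $L_2$. Our results fix the exponents. We do not determine the remaining factor $n^{o(1)}$, nor the exact dependence on $\gamma$ for finite $p\ne2$.

\subsection{Previous Work}

Barron's proof rests on Maurey's sampling argument \cite{pisier}. The refined exponent $1/2+s/d$ appears in \cite{dt} for trigonometric sums and in \cite{sxcos} for cosine networks. Sharp rates for the related variation spaces of ReLU$^k$ networks were found in \cite{sx,siegel}. As Mhaskar \cite{mhaskar} and Yang and Zhou \cite{yz} point out, constructions of this kind give no guarantee that the parameters depend continuously on the target. Best approximation by networks is in general discontinuous \cite{kkv}, and for very deep networks on H\"older classes continuity halves the exponent \cite{yarotsky}. Conflicts between accuracy, stability, and computability in inverse problems were studied in \cite{cah}.

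The closest work is \cite{cdpw}. It shows that entropy numbers limit the rate of stable methods in any Banach space, and that in a Hilbert space this limit is attained with an abstract decoder. For general Banach spaces, its upper bounds have Lipschitz constants that grow with $n$. Siegel and Xu \cite{sx} estimated the entropy of Barron classes and variation spaces and noted the consequences for stable methods. Entropy bounds cannot reveal a curse of dimensionality here, because the entropy numbers decay faster than $n^{-1/2}$. Voigtlaender \cite{voigtlaender} showed that recovery of Barron functions from point samples has the exponent $1/\max\{p,2\}+s/d$. That obstruction concerns limited information and causes a curse only for $p=\infty$. Our methods may inspect the whole target.

Our lower bounds have linear ancestors in Banach space theory. An operator of bounded norm that fixes a given subspace may need a rank exponential in the dimension of that subspace in $L_1$ and $L_\infty$ \cite{fjs}. Bourgain \cite{bourgain} showed, using multipliers on the Cantor group, that no polynomial bound holds in $L_p$ for $p\neq2$. We need estimates that apply to nonlinear maps, fit inside a Barron ball, and force almost full rank, and we prove them directly. Along the way we use several known devices: linearization of Lipschitz maps by averaging \cite{lindenstrauss}, Stein's integration by parts \cite{stein}, numerical ranges \cite{lumer}, and Fourier estimates for digital functions \cite{fm}. The upper bounds use Maurey's argument, exponential random shifts as in \cite{mpx}, and the conflict resolution scheme of Koml\'os and Greenberg \cite{kg}.

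\subsection{Outline}

Section \ref{sec:def} defines Barron classes and stable methods. Section \ref{sec:limits} contains the lower bounds. Section \ref{sec:strategies} shows that they are tight and describes how the dimension-free rate can be recovered. All proofs are collected in Appendix \ref{app}.

\section{Notation and Definitions}\label{sec:def}

Throughout, $\Omega=[0,1]^d$, $L_p$ is the real space $L_p(\Omega)$, and $\ee(t)=e^{2\pi it}$. Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Barron Classes and Neural Networks}

\begin{Definition}
For $s>0$, the \emph{Barron class} $\B^s$ consists of all functions $f:\Omega\to\R$ of the form
\[
f(x)=\Re\int_{\R^d}\ee(\omega\cdot x)\,dF(\omega),\qquad \int_{\R^d}(1+\|\omega\|_1)^s\,d|F|(\omega)\le1,
\]
where $F$ is a complex Borel measure.
\end{Definition}

The class is convex and symmetric, and $s=1$ is Barron's original case. Every $f\in\B^s$ is a mixture, of total mass at most one, of the \emph{waves}
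\begin{equation}\label{eq:wave}
x\mapsto(1+\|\omega\|_1)^{-s}\cos(2\pi\omega\cdot x+b).
\end{equation}

\begin{Definition}
A \emph{shallow ReLU network} with $n$ neurons is a tuple $\Phi=(a_j,w_j,b_j)_{j=1}^n\in\R^{(d+2)n}$. Its \emph{realization} is $\mathcal R(\Phi)(x)=\sum_ja_j(w_j\cdot x+b_j)_+$, where $t_+=\max\{t,0\}$.
\end{Definition}

\subsection{Stable Methods}

\begin{Definition}\label{def:stable}
A \emph{method with $n$ parameters} on $L_p$ consists of a continuous map $\Gamma:L_p\to\R^n$ and an arbitrary map $M:\R^n\to L_p$. It is \emph{$\gamma$-stable} if $T=M\circ\Gamma$ satisfies
\[
\|T(z)-T(z')\|_p\le\gamma\|z-z'\|_p\qquad\text{for all }z,z'\in L_p.
\]
For $K\subset L_p$, we set
\[
\delta_{n,\gamma}(K)_p=\inf\,\sup_{f\in K}\|f-T(f)\|_p,
\]
where the infimum is taken over all $\gamma$-stable methods with $n$ parameters.
\end{Definition}

Since $M$ is arbitrary, the definition covers networks of any depth and activation function, with unbounded weights. Only the parameters that depend on the target are counted.

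\begin{Remark}
If $\Gamma$ and $M$ are both $\gamma$-Lipschitz for some norm on $\R^n$, the method is $\gamma^2$-stable. Our lower bounds therefore apply to the stable manifold widths $\bar\delta_{n,\gamma}$ of \cite{cdpw}.

We require stability for noisy inputs, which may lie outside $K$. Suppose instead that $\Gamma$ is defined and Lipschitz only on $K$, that the parameters carry the maximum norm, and that $M$ is Lipschitz on a box containing $\Gamma(K)$. Extending each coordinate of $\Gamma$ by McShane's formula and clipping it to the box preserves the Lipschitz constant, so this case is covered too. We make no claim about maps that are Lipschitz only on $K$ for other parameter norms.
\end{Remark}

\section{Stability Limitations}\label{sec:limits}

We first treat all $p\ne2$ in a fixed dimension. Afterwards we turn to the uniform norm, where the dependence on $d$ and $\gamma$ can be made explicit.

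\subsection{The Curse of Dimensionality in $L_p$}

Our main result states that improving on the exponent $s/d$ forces the Lipschitz constant to grow like a power of $n$.

\begin{Theorem}\label{thm:Lp}
Let $d\in\N$, $s>0$, $p\in[1,\infty]\setminus\{2\}$, and $\eta>0$. Then there are $c,C>0$, depending only on these quantities, such that for all $n\in\N$ and $\gamma\ge1$,
\[
\delta_{n,\gamma}(\B^s)_p\ \ge\ c\,\gamma^{-C}\,n^{-s/d-\eta}.
\]
\end{Theorem}

The proof restricts a method to a grid with $m$ points and averages its Jacobian over a small family of Barron functions. This produces a convolution operator with three properties. Stability bounds its norm by $\gamma$. Continuity of $\Gamma$ bounds the entries of its kernel by $\gamma n/m$. Accuracy forces it to act, on average, almost as the identity on the chosen family. For $p\neq2$, we find a family for which these properties are incompatible unless $n$ is nearly as large as $m$.

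\begin{Remark}
The proofs of Theorems \ref{thm:Lp} and \ref{thm:sup} evaluate a method only at smooth functions in an arbitrarily small neighborhood of $\B^s$. Stability is needed only there. In particular, the results apply to algorithms that read finitely many point values, however many.
\end{Remark}

\begin{Remark}
The bounds pass to every class that contains a multiple of $\B^s$. For instance, the unit ball of the ReLU$^k$ variation space contains a multiple of $\B^{k+1}$ \cite{sxchar}. For $p\ne2$, its stable exponent is thus at most $(k+1)/d$, whereas shallow networks without a stability constraint reach $\frac12+\frac{2k+1}{2d}$ \cite{sx,siegel}.
\end{Remark}

\subsection{The Accuracy--Stability Trade-Off in the Uniform Norm}

In the uniform norm, each gain in accuracy over linear approximation has to be paid for by an almost equal loss of stability.

\begin{Theorem}\label{thm:sup}
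For every $s>0$ there is $c_s>0$ such that for all $d,n\in\N$ and $\gamma\ge1$,
\[
\delta_{n,\gamma}(\B^s)_\infty\ \ge\ \frac{c_s\,(\gamma n)^{-s/d}}{\gamma\,d^{s}\sqrt{d+\log(\gamma n)}}.
\]
\end{Theorem}

Solving for $n$ gives a bound on the size of the model.

\begin{Corollary}\label{cor:threshold}
There is an absolute constant $c>0$ with the following property. If $0<\varepsilon\le\frac12$, $\gamma\ge1$, and a $\gamma$-stable method with $n$ parameters on $L_\infty$ has error at most $\varepsilon$ on $\B^1$, then
\[
n\ \ge\ \frac1\gamma\left(\frac{c}{\gamma\,\varepsilon\,d^{3/2}\sqrt{\log(1/\varepsilon)}}\right)^{d}.
\]
\end{Corollary}

For example, with bounded $\gamma$ and $\varepsilon=d^{-2}$, at least $d^{(1/2-o(1))d}$ parameters are needed. Networks of size polynomial in $d$ with this accuracy exist for every target in the class.

\section{Strategies for Recovering Dimension-Free Rates}\label{sec:strategies}

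The lower bounds leave two options: to work in $L_2$, or to let $\gamma$ grow. We show that both succeed, first for general methods and then for shallow ReLU networks.

\subsection{Optimal Rates}

\begin{Theorem}\label{thm:upper}
Let $d\in\N$ and $s>0$. There are $C,\gamma_0\ge1$, depending only on $d$ and $s$, such that for all $n\ge2$, $\gamma\ge\gamma_0$, and $p\in[1,\infty]$:
\begin{enumerate}[label=(\roman*)]
\item $\delta_{n,\gamma_0}(\B^s)_p\le Cn^{-s/d}$, and this is achieved by a linear method;
\item $\delta_{n,1}(\B^s)_2\le Cn^{-1/2-s/d}\log^2n$;
\item $\delta_{n,\gamma}(\B^s)_\infty\le Cn^{-s/d}\log^2n\,/\min\{\gamma,\sqrt n\}$;
\item $\delta_{n,n^C}(\B^s)_p\le Cn^{-1/2-s/d}\log^2n$.
\end{enumerate}
\end{Theorem}

Part (i) is classical. With a larger constant in place of $\gamma=1$, the exponent in (ii) also follows from \cite{cdpw,sx}. Part (iii) matches Theorem \ref{thm:sup} up to logarithms and the factor $\gamma^{s/d}$ when $\gamma\le\sqrt n$. Part (iv) shows that a power of $\gamma$ is unavoidable in Theorem \ref{thm:Lp}. Combining the bounds determines all exponents.

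\begin{Corollary}\label{cor:exponent}
For all $d\in\N$, $s>0$, $p\in[1,\infty]$, and every fixed $\gamma\ge\gamma_0$,
\[
\lim_{n\to\infty}\frac{-\log\delta_{n,\gamma}(\B^s)_p}{\log n}=
\begin{cases}\dfrac12+\dfrac sd,&p=2,\\[2mm]\dfrac sd,&p\ne2.\end{cases}
\]
\end{Corollary}

\begin{Remark}
For $s=1$, the rate in (i) is attained by ReLU networks with $O(n)$ weights. Take the hat functions of a uniform triangulation with about $n$ nodes, and use local averages of the input as coefficients. This linear method is bounded on $L_p$ uniformly in $n$ and has error $O(n^{-1/d})$ on Lipschitz functions. Each hat function is a ReLU network whose size depends only on $d$ \cite{yarotsky}. So $1/d$ is also the exact exponent of stably trained ReLU networks on $\B^1$ for $p\ne2$.
\end{Remark}

\subsection{Stable Training of Shallow Networks}

The next result is a version of Barron's theorem in which the network is the output of a Lipschitz training map.

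\begin{Theorem}\label{thm:networks}
Let $d\in\N$, $0<\varepsilon\le\frac12$, $p\in\{2,\infty\}$, and $\lambda=d\log(2d/\varepsilon)$. There are $n\le C\lambda^5\varepsilon^{-2}$ and a Lipschitz map $\Gamma:L_p\to\R^{(d+2)n}$ such that
\begin{equation}\label{eq:robust}
\|f-\mathcal R(\Gamma(z))\|_p\le\varepsilon+2\|f-z\|_p\qquad\text{for all }f\in\B^1,\ z\in L_p.
\end{equation}
The method $(\Gamma,\mathcal R)$ is $1$-stable if $p=2$, and $C\lambda^{3/2}\varepsilon^{-1}$-stable if $p=\infty$. The constant $C$ is absolute.
\end{Theorem}

Corollary \ref{cor:threshold} and Theorem \ref{thm:networks} place the threshold in the uniform norm at $\gamma\approx1/\varepsilon$. Fix $d$ and $a\in[0,1)$, and let $\varepsilon\to0$. With $\gamma=\varepsilon^{-a}$, at least $\varepsilon^{-(1-a)d+a+o(1)}$ parameters are necessary. With a suitable $\gamma=\varepsilon^{-1-o(1)}$, already $\varepsilon^{-2-o(1)}$ parameters suffice.

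\begin{Remark}
By \eqref{eq:robust}, perturbations of a Barron function that are larger than $\varepsilon$ need only be amplified by a constant factor. The unavoidable instability concerns perturbations below the target accuracy, such as rounding errors. Indeed, the lower bounds show that the derivative of the learned function with respect to the data must be large.
\end{Remark}

\appendix
\section{Proofs}\label{app}

We use Hoeffding's inequality \cite{hoeffding} in the following form. The mean of $t$ samples with values in $[-1,1]$, drawn independently or without replacement, deviates from its expectation by more than $a$ with probability at most $2e^{-ta^2/2}$.

\subsection{Reduction to a Convolution Kernel}

Fix an integer $Q\ge2$, and let $X=\{0,\dots,Q-1\}^d$ and $m=Q^d$. Norms and inner products of functions on $X$ refer to the uniform probability measure. We write $\ell_p$ for the corresponding real space. Every $v:X\to\C$ has an expansion $v(x)=\sum_{\xi\in X}\hat v(\xi)\,\ee(\xi\cdot x/Q)$, and we set $\|v\|_A=\sum_\xi|\hat v(\xi)|$.

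The first lemma transfers the problem from $\Omega$ to the grid.

\begin{Lemma}\label{lem:transfer}
There are linear maps $I:\ell_p\to L_p$ and $P:L_p\to\ell_p$ with $PI=\mathrm{id}$, $\|I\|\le\nu$, and $\|P\|\le1/\nu$. Here $\nu>0$ depends only on $d$ and $p$, and $\nu=1$ for $p=\infty$. Moreover, $Iv\in\B^s$ whenever $C_s(dQ)^s\|v\|_A\le1$, where $C_s$ depends only on $s$.
\end{Lemma}

\begin{proof}
Fix a real $\psi_0\in C_c^\infty(-\frac12,\frac12)$ with $\hat\psi_0\ge0$ and $\psi_0(0)=1$, for instance a normalized autocorrelation. Let $\psi(u)=\prod_{i=1}^d\psi_0(u_i)$ and $\nu=\|\psi\|_p$. Note that $\|\psi\|_\infty=1$. With $o=(\frac12,\dots,\frac12)$, define
\[
Iv(u)=\sum_{x\in X}v(x)\,\psi(Qu-x-o).
\]
The summands are supported in different cubes of side $1/Q$, so $\|Iv\|_p=\nu\|v\|_p$. By the Hahn--Banach theorem, there is a functional on $L_p([-\frac12,\frac12]^d)$ of norm $1/\nu$ that maps $\psi$ to $1$. Let $Pf(x)$ be its value on $f((\cdot+x+o)/Q)$. Then $PI=\mathrm{id}$ and $\|P\|\le1/\nu$.

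Now let $v(x)=\ee(\theta\cdot x)$ with $\theta=\xi/Q$. For $u\in\Omega$, the sum defining $Iv(u)$ may be extended to all $x\in\Z^d$. Poisson summation gives
\[
Iv(u)=\sum_{z\in\Z^d}\hat\psi(\theta+z)\,\ee\big((\theta+z)\cdot(Qu-o)\big).
\]
It also gives $\sum_{z\in\Z}\hat\psi_0(\theta_i+z)=\psi_0(0)=1$, so the coefficients form a product probability distribution on $\Z^d$. With $s'=\max\{s,1\}$, convexity yields
\[
(1+Q\|\theta+z\|_1)^s\le(dQ)^s\cdot\frac1d\sum_{i=1}^d(1+|\theta_i+z_i|)^{s'}.
\]
Since $\hat\psi_0$ decays rapidly, the expectation of the right-hand side is at most $C_s(dQ)^s$. For general real $v$, expand in these exponentials and take the real part.
\end{proof}

The next lemma is the only place in the proofs of Theorems \ref{thm:Lp} and \ref{thm:sup} where continuity of $\Gamma$ enters.

\begin{Lemma}\label{lem:rank}
Let $T=M\circ\Gamma:\R^m\to\R^m$, where $\Gamma:\R^m\to\R^n$ is continuous. Wherever $T$ is differentiable, its derivative has rank at most $n$.
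\end{Lemma}

\begin{proof}
Otherwise, $DT(z)$ is injective on some subspace of dimension $n+1$. For all $h$ on a sufficiently small sphere in this subspace, $T(z+h)-T(z-h)=2DT(z)h+o(\|h\|)\ne0$. By the Borsuk--Ulam theorem, $\Gamma(z+h)=\Gamma(z-h)$ for one such $h$, a contradiction.
\end{proof}

Now give $X$ the structure of an abelian group, not necessarily that of $\Z_Q^d$. The definition of $\|\cdot\|_A$ stays unchanged. For $k:X\to\R$, let $C_kv(x)=\sum_yk(y)v(x+y)$.

\begin{Lemma}\label{lem:kernel}
Let $\Lambda$ be a set of $t\ge1$ characters of this group such that $\bar\chi\notin\Lambda$ and $\|\chi\|_A\le W$ for all $\chi\in\Lambda$. Let $\phi_\Lambda=\frac1t\sum_{\chi\in\Lambda}\chi$. Assume that
\begin{equation}\label{eq:small}
\delta_{n,\gamma}(\B^s)_p<\frac{c_s\nu}{tW(dQ)^s},\qquad\text{or that } p=\infty\text{ and }\ \delta_{n,\gamma}(\B^s)_\infty<\frac{c_s}{\sqrt t\,W(dQ)^s},
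\end{equation}
where $c_s=1/(54C_s)$. Then there is $k:X\to\R$ with
\begin{equation}\label{eq:kernel}
\|C_k\|_{\ell_p\to\ell_p}\le\gamma,\qquad\max_y|k(y)|\le\frac{\gamma n}m,\qquad\Re\sum_yk(y)\phi_\Lambda(y)\ge\frac12.
\end{equation}
\end{Lemma}

\begin{proof}
Let $\rho=1/(3C_stW(dQ)^s)$. Put $\varepsilon=\rho/18$ in the first case of \eqref{eq:small} and $\varepsilon=\rho\sqrt t/18$ in the second. In both cases there is a $\gamma$-stable method $(\Gamma,M)$ with error at most $\nu\varepsilon$ on $\B^s$. The map $T=P\circ M\circ\Gamma\circ I$ is $\gamma$-Lipschitz on $\ell_p$.

\emph{Step 1: a family of targets.} The functions $\sqrt2\Re\chi$ and $\sqrt2\Im\chi$, $\chi\in\Lambda$, form an orthonormal system $e_1,\dots,e_{2t}$. For $a\in[-\rho,\rho]^{2t}$, let $v_a=\sum_ia_ie_i$. Then $\|v_a\|_A\le3tW\rho$, so $Iv_a\in\B^s$ by Lemma \ref{lem:transfer}. Hence $\|T(v_a)-v_a\|_p\le\varepsilon$.

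By the theorems of Rademacher and Fubini, there is $w\in\ell_p$ with $\gamma\|w\|_p\le\varepsilon$ such that $T$ is differentiable at $v_a+w$ for almost every $a$. Set
\[
r(a)=T(v_a+w)-v_a,\qquad r_i(a)=\langle r(a),e_i\rangle.
\]
These functions are Lipschitz in $a$, and $\|r(a)\|_p\le2\varepsilon$.

\emph{Step 2: the averaged derivative.} Let the $a_i$ be independent with density $h(u)=\rho^{-1}\cos^2(\pi u/2\rho)$ on $[-\rho,\rho]$. This density vanishes at the endpoints and satisfies $\int(h')^2/h=\pi^2/\rho^2$. Let $U=\E\,DT(v_a+w)$. Integration by parts and the Cauchy--Schwarz inequality give
\[
\Big|\frac1{2t}\sum_i\langle Ue_i,e_i\rangle-1\Big|
=\frac1{2t}\Big|\E\sum_i\partial_ir_i\Big|
=\frac1{2t}\Big|\E\sum_ir_i\frac{h'(a_i)}{h(a_i)}\Big|
\le\frac{\pi}{\rho\sqrt{2t}}\sup_a\Big(\sum_ir_i(a)^2\Big)^{1/2}.
\]
For every $p$ we have $|r_i|\le\sqrt2\|r\|_1\le2\sqrt2\,\varepsilon$, so the right-hand side is at most $9\varepsilon/\rho$. For $p=\infty$, Bessel's inequality gives $\sum_ir_i^2\le4\varepsilon^2$, and the right-hand side is at most $5\varepsilon/(\rho\sqrt t)$. In both cases of \eqref{eq:small}, it is at most $\frac12$.

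\emph{Step 3: averaging over translations.} Write $Uv(x)=\sum_{x'}U_{x,x'}v(x')$ and define
\[
k(y)=\frac1m\sum_xU_{x,x+y}.
\]
The operator $C_k$ is the average of the conjugates of $U$ by translations, so $\|C_k\|\le\|U\|\le\gamma$.

Next, $mk(y)$ is the expectation of the trace of $DT(v_a+w)\,\tau$, where $\tau$ is a translation. This matrix has rank at most $n$ by Lemma \ref{lem:rank}, and its spectral radius is at most $\gamma$. So its trace has modulus at most $\gamma n$.

Finally, for each character $\chi$,
\[
\Re\sum_yk(y)\chi(y)=\Re\frac1m\sum_x(U\chi)(x)\overline{\chi(x)}=\langle U\Re\chi,\Re\chi\rangle+\langle U\Im\chi,\Im\chi\rangle.
\]
The average of this expression over $\Lambda$ is $\frac1{2t}\sum_i\langle Ue_i,e_i\rangle\ge\frac12$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Lp}}

Fix an integer $q\ge5$, and write $\chi_\xi(y)=\ee(\xi y/q)$ for the characters of $\Z_q$. For $Q=q^j$ and $J=jd$, we identify $X$ with the group $\Z_q^J$ through the base-$q$ digits of the coordinates. The proof uses two lemmas. The first shows that the characters of this group have a small norm $\|\cdot\|_A$.

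\begin{Lemma}\label{lem:digits}
Every character $\chi$ of $\Z_q^J$ satisfies $\|\chi\|_A\le(3+\log q)^J$.
\end{Lemma}

\begin{proof}
The norm is multiplicative over the $d$ coordinates, so let $d=1$. Put $D(\theta)=\frac1q|\sum_{y=0}^{q-1}\ee(y\theta)|$. From $D(\theta)\le\min\{1,(2q\operatorname{dist}(\theta,\Z))^{-1}\}$ we get, for all $\theta$,
\[
\sum_{r=0}^{q-1}D(\theta+r/q)\le2+\sum_{i=1}^q\frac1i\le3+\log q.
\]
If $\chi$ acts on the digit of $q^l$ as $\chi_{\xi_l}$, then
\[
|\hat\chi(r)|=\prod_{l=0}^{j-1}D\big(\xi_l/q-rq^{l-j}\big).
\]
The factors with $l\ge1$ depend only on $r$ modulo $q^{j-1}$. Summing the factor with $l=0$ over the $q$ values of $r$ in such a residue class gives at most $3+\log q$. What remains is a sum of the same form with $j-1$ in place of $j$, and the claim follows by induction.
\end{proof}

The second lemma is where $p\neq2$ is used. Let $1\le p<\infty$. For $u:\Z_q\to\C\setminus\{0\}$, set
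\[
u^*=|u|^{p-2}\bar u,\qquad\sigma_u(y)=\E_x\,u(x+y)u^*(x),
\]
where $x$ is uniform in $\Z_q$. If $\|u\|_p=1$, then $u^*$ has norm one for the conjugate exponent, so $\sigma_u(0)=1$ and $|\sigma_u|\le1$. Let
\[
\mathcal S=\conv\{\sigma_u:\|u\|_p=1\}\ \subset\ \mathcal A=\{\sigma:\Z_q\to\C\mid\sigma(0)=1\}.
\]
The set $\mathcal S$ contains all characters, because $\sigma_{\chi_\xi}=\chi_\xi$.

\begin{Lemma}\label{lem:interior}
If $p\ne2$, then $\phi=\frac12(\chi_1+\chi_2)$ is an interior point of $\mathcal S$ relative to $\mathcal A$.
\end{Lemma}

\begin{proof}
Suppose not. Then some nonconstant real affine function on $\mathcal A$ vanishes at $\phi$ and is nonpositive on $\mathcal S$. We write it as $\sigma\mapsto\Re\sum_y\beta(y)\sigma(y)$, where $\beta:\Z_q\to\C$ is not supported in $\{0\}$. Let $Bu(x)=\sum_y\beta(y)u(x+y)$, so that $B\chi_\xi=b(\xi)\chi_\xi$ with $b(\xi)=\sum_y\beta(y)\chi_\xi(y)$. By homogeneity,
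\begin{equation}\label{eq:dissipative}
\Re\E\big[(Bu)\,u^*\big]\le0\qquad\text{for all nowhere vanishing }u.
\end{equation}
Taking characters for $u$ shows $\Re b\le0$. Since the affine function vanishes at $\phi$, it follows that $\Re b(1)=\Re b(2)=0$.

We claim that $\Re b(\xi-1)=\Re b(\xi)=0$ implies $b(\xi+1)=2b(\xi)-b(\xi-1)$. Put $b_\pm=b(\xi\pm1)-b(\xi)$. For $\alpha\in\C$ and small $\epsilon>0$, take $u=\chi_\xi(1+\epsilon v)$ with $v=\alpha\chi_{-1}+\chi_1$. Then
\[
Bu-b(\xi)u=\epsilon\chi_\xi\,(\alpha b_-\chi_{-1}+b_+\chi_1),\qquad
u^*=\bar\chi_\xi\Big(1+\epsilon\,\frac p2\,\bar v+\epsilon\,\frac{p-2}2\,v+O(\epsilon^2)\Big).
\]
The term $b(\xi)u$ does not contribute to \eqref{eq:dissipative}, because $\E[uu^*]$ is real. The characters $\chi_{\pm1}$ and $\chi_{\pm2}$ have mean zero. Dividing \eqref{eq:dissipative} by $\epsilon^2$ and letting $\epsilon\to0$ therefore gives
\[
\frac p2\big(|\alpha|^2\Re b_-+\Re b_+\big)+\frac{p-2}2\,\Re\big(\alpha(b_-+b_+)\big)\le0.
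\]
Here $\Re b_-=0$, $p\neq2$, and $\alpha\in\C$ is arbitrary. This forces $b_-+b_+=0$, which is the claim.

In particular, $\Re b(\xi+1)=0$, so the claim can be applied repeatedly. Thus $b(1),b(2),\dots$ is an arithmetic progression. It is also periodic, hence constant. By Fourier inversion, $\beta$ is supported in $\{0\}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Lp}]
Choose $q\ge5$ so large that
\begin{equation}\label{eq:q}
2(3+\log q)\,q^{s/d}\le(q/2)^{s/d+\eta}.
\end{equation}
Let $\Lambda$ consist of the $t=2^J$ characters $y\mapsto\prod_l\chi_{\xi_l}(y_l)$ with $\xi\in\{1,2\}^J$. As $q\ge5$, none of their conjugates lies in $\Lambda$. Moreover, $\phi_\Lambda(y)=\prod_l\phi(y_l)$. We show that there is $\vartheta\in(0,1)$, depending only on $p$ and $q$, such that the existence of a kernel with \eqref{eq:kernel} implies
\begin{equation}\label{eq:rank}
(q/2)^J\le n\,(4\gamma)^{1/\vartheta}.
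\end{equation}
The norm of $C_k$ equals $\sum_y|k(y)|$ on both $\ell_1$ and $\ell_\infty$. In proving \eqref{eq:rank}, we may therefore assume $p<\infty$.

\emph{Step 1: a complex domain.} Let $\mathbf 1_0$ be the indicator function of $0\in\Z_q$. For $z\in\C$, let $\phi_z=(1-z)\mathbf 1_0+z\phi\in\mathcal A$, and define
\[
\mathcal D=\{z\in\C:\phi_z\text{ is an interior point of }\mathcal S\}.
\]
This set is open and convex. It is bounded, since $|z\phi(1)|\le1$ on $\mathcal D$ and $\phi(1)\ne0$. By Lemma \ref{lem:interior}, $1\in\mathcal D$. Also $0\in\mathcal D$, because $\mathbf 1_0=\frac1q\sum_\xi\chi_\xi$ is a convex combination of points of $\mathcal S$ that gives positive weight to the interior point $\phi$. Note that $\mathcal D$ does not depend on $J$.

\emph{Step 2: a polynomial.} Consider
\[
F(z)=\sum_{y\in\Z_q^J}k(y)\prod_{l=1}^J\phi_z(y_l).
\]
By \eqref{eq:kernel}, $|F(1)|\ge\frac12$. If $u_1,\dots,u_J$ are nowhere vanishing with norm one and $u=u_1\otimes\dots\otimes u_J$, then H\"older's inequality gives
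\[
\Big|\sum_yk(y)\prod_l\sigma_{u_l}(y_l)\Big|=\big|\E\big[(C_ku)\,u^*\big]\big|\le2\gamma.
\]
The factor $2$ accounts for the real and imaginary parts of $u$. By multilinearity, the same bound holds for arbitrary factors from $\mathcal S$. Hence $|F|\le2\gamma$ on $\mathcal D$. For $|z|\le1/q$ we have $\sum_{y\in\Z_q}|\phi_z(y)|\le2$, so the bound on the entries of $k$ gives
\[
|F(z)|\le\gamma n\,(2/q)^J.
\]

\emph{Step 3: interpolation.} Let $g$ be a conformal map from the unit disc onto $\mathcal D$ with $g(0)=0$. Put $r_1=|g^{-1}(1)|$, and choose $r_0\in(0,r_1)$ with $|g|\le1/q$ on the circle of radius $r_0$. Hadamard's three-circles theorem for $F\circ g$, with $\vartheta=\log r_1/\log r_0$, yields
\[
\tfrac12\le|F(1)|\le\big(\gamma n(2/q)^J\big)^{\vartheta}(2\gamma)^{1-\vartheta}\le2\gamma\,\big(n(2/q)^J\big)^\vartheta.
\]
This proves \eqref{eq:rank}.

\emph{Step 4: conclusion.} Let $J=jd$ be the smallest positive multiple of $d$ for which \eqref{eq:rank} fails. Then $(q/2)^J\le(q/2)^d\,n(4\gamma)^{1/\vartheta}$. No kernel satisfies \eqref{eq:kernel}, so the first condition in \eqref{eq:small} is false. With Lemma \ref{lem:digits}, $Q^s=q^{Js/d}$, and \eqref{eq:q}, we obtain
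\[
\delta_{n,\gamma}(\B^s)_p\ge c\,\big(2(3+\log q)q^{s/d}\big)^{-J}\ge c\,(q/2)^{-J(s/d+\eta)}\ge c'\big(n\gamma^{1/\vartheta}\big)^{-s/d-\eta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:sup} and Corollary \ref{cor:threshold}}

In the uniform norm, we apply Lemma \ref{lem:kernel} to a random set of ordinary Fourier characters.

\begin{proof}[Proof of Theorem \ref{thm:sup}]
Let $Q$ be the smallest odd integer with $m=Q^d\ge8\gamma n$. Then $3\le Q\le3(8\gamma n)^{1/d}$. Use the group $\Z_Q^d$, so that $W=1$. Its nontrivial characters form $(m-1)/2$ conjugate pairs, and we fix one representative of each. For $y\ne0$, the mean of $\Re\chi(y)$ over the representatives is $-1/(m-1)$, which has modulus at most $1/(7\gamma)$.

Let $t=\min\{(m-1)/2,\lceil128\gamma^2\log(2m)\rceil\}$. There is a set $\Lambda$ of $t$ representatives with
\[
|\Re\phi_\Lambda(y)|\le\frac1{7\gamma}+\frac1{8\gamma}\qquad\text{for all }y\neq0.
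\]
If $t=(m-1)/2$, take all representatives. Otherwise, sample without replacement and apply Hoeffding's inequality with a union bound over $y$.

Suppose $k$ satisfies \eqref{eq:kernel} with $p=\infty$. Then $\sum_y|k(y)|\le\gamma$, and since $k$ is real,
\[
\frac12\le k(0)+\sum_{y\ne0}k(y)\Re\phi_\Lambda(y)\le\frac18+\frac17+\frac18<\frac12.
\]
So no such kernel exists, and Lemma \ref{lem:kernel} gives $\delta_{n,\gamma}(\B^s)_\infty\ge c_s/(\sqrt t\,(dQ)^s)$. It remains to insert $Q\le24(\gamma n)^{1/d}$ and $t\le C\gamma^2(d+\log(\gamma n))$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
If $\gamma n\ge\varepsilon^{-d}$, the claim holds for any $c\le\sqrt{\log2}$. Otherwise $d+\log(\gamma n)\le3d\log(1/\varepsilon)$, and we solve the inequality of Theorem \ref{thm:sup} for $n$.
\end{proof}

\subsection{A Stable Sparsification Lemma}

Both upper bounds rest on a stable replacement for Maurey's sampling argument. Let $\Delta_N$ be the probability simplex in $\R^N$. Given functions $g_1,\dots,g_N$, we write $g_y=\sum_iy_ig_i$. From now on, norms of finite vectors are not normalized.

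\begin{Lemma}\label{lem:sparse}
Let $p\in\{2,\infty\}$, $0<\varepsilon<1$, $N\ge3$, and $\ell\ge\max\{\log N,\log(2m)\}$. Let $\Omega$ be partitioned into $m$ cubes, and let $g_1,\dots,g_N:\Omega\to[-1,1]$ be measurable functions that oscillate by at most $\varepsilon/\ell$ on each cube. Then there are an integer $\kappa\le C\ell^4\varepsilon^{-2}$, with $C$ absolute, and Lipschitz maps $y:L_p\to\Delta_N$ and $v:L_p\to[0,1]^N$ such that, with $S(z)=g_{y(z)}$:
\begin{enumerate}[label=(\alph*)]
\item $v(z)$ has at most $\kappa$ nonzero entries, and $v_i(z)=1$ whenever $y_i(z)>0$;
\item $\|S(z)-h\|_p\le6\varepsilon+2\|z-h\|_p$ for all $h\in\conv\{g_1,\dots,g_N\}$;
\item $S$ is $1$-Lipschitz if $p=2$, and $\ell^{3/2}\varepsilon^{-1}$-Lipschitz if $p=\infty$.
\end{enumerate}
For $p=\infty$, the maps depend only on the averages of $z$ over the cubes, and the Lipschitz bounds hold with respect to the maximum norm of these averages.
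\end{Lemma}

\begin{proof}
Put $\tau=\varepsilon/\ell$. Let $Az\in\R^m$ be the vector of averages of $z$ over the cubes, and let
\[
\mathcal F=\Big\{\Big(\int_\Omega ug_i\Big)_{i=1}^N:\|u\|_{L_1}\le1\Big\}\subset\R^N.
\]

\emph{Step 1: covering $\mathcal F$.} Consider the $2m$ vectors $\pm((Ag_i)_j)_{i=1}^N$, $j=1,\dots,m$. Every point of $\mathcal F$ is within $\tau$ of their convex hull in the maximum norm. Every point of the hull is in turn within $\tau$ of a mean of $\lceil4\ell/\tau^2\rceil$ of these vectors. This follows by sampling and Hoeffding's inequality, since $2Ne^{-2\ell}<1$. Hence $\mathcal F$ is covered by $H$ cubes of radius $2\tau$, where $\mu:=\log(8H)\le C\ell^4\varepsilon^{-2}$.

\emph{Step 2: breaking ties.} Let $\kappa=\lceil e^8\mu\rceil$. We find $\xi\in[0,2\ell]^N$ such that for every $f\in\mathcal F$, at most $\kappa$ indices $i$ satisfy
\begin{equation}\label{eq:tie}
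\xi_i-f_i/\tau\ge\max_{i'}(\xi_{i'}-f_{i'}/\tau)-3.
\end{equation}
If $N\le\mu$, take $\xi=0$. Otherwise, let the $\xi_i$ be independent standard exponential variables. Fix a center $f^0$ of the cover, put $Z_i=\xi_i-f^0_i/\tau$, and choose $a$ with $\sum_i\Prob(Z_i\ge a)=\mu$. Then $\Prob(\max_iZ_i<a)\le e^{-\mu}$.

The number $Y$ of indices with $Z_i\ge a-7$ is a sum of independent indicators, and $\E Y\le e^7\mu$. Thus
\[
\Prob(Y\ge e^8\mu)\le\exp\big((e-1)e^7\mu-e^8\mu\big)\le e^{-\mu}.
\]
Over all centers, these bad events have total probability at most $2He^{-\mu}=\frac14$. Moreover, $\Prob(\max_i\xi_i>2\ell)\le Ne^{-2\ell}\le\frac13$. Fix $\xi$ outside all of these events. If $f$ is within $2\tau$ of $f^0$, then \eqref{eq:tie} implies $Z_i\ge\max_{i'}Z_{i'}-7\ge a-7$. This holds for at most $\kappa$ indices.

\emph{Step 3: the penalty.} Let
\[
\Psi(y)=\sum_iy_i^{1+1/\ell}-\langle\xi,y\rangle,\qquad y\in\Delta_N.
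\]
It oscillates by at most $3\ell$, and the partial derivatives of the first sum lie in $[0,2]$. On the interior of a segment in $\Delta_N$ with direction $w$, its second derivative is at least
\[
\frac1\ell\sum_{i:\,w_i\ne0}w_i^2\,y_i^{1/\ell-1}\ge\frac{\|w\|_1^2}{\ell\sum_iy_i^{1-1/\ell}}\ge\frac{\|w\|_1^2}{\ell N^{1/\ell}},
\]
by the Cauchy--Schwarz inequality and concavity. Since $N^{1/\ell}\le e$,
\begin{equation}\label{eq:strong}
\langle\nabla\Psi(y)-\nabla\Psi(y'),y-y'\rangle\ge\frac{\|y-y'\|_1^2}{e\ell}.
\end{equation}

\emph{Step 4: the case $p=\infty$.} For $r\in\R^m$, let $\varrho(r)=\tau\log\sum_j(e^{r_j/\tau}+e^{-r_j/\tau})$. Then $\|r\|_\infty\le\varrho(r)\le\|r\|_\infty+\varepsilon$. Its gradient $u$ has the entries $u_j=\pi_{j,+}-\pi_{j,-}$, where $\pi$ is the probability vector proportional to $e^{\pm r_j/\tau}$. So $\|u\|_1\le1$. For two arguments $r,r'$, Pinsker's inequality gives
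\begin{equation}\label{eq:pinsker}
\langle u-u',r-r'\rangle=\tau\big(\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)\big)\ge\tau\|u-u'\|_1^2.
\end{equation}
Let $y(z)$ be the unique minimizer of $\varrho(Ag_y-Az)+\tau\Psi(y)$ over $\Delta_N$. Comparing with the coefficients of $h$ gives $\|A(S(z)-z)\|_\infty\le\|z-h\|_\infty+4\varepsilon$. The function $S(z)-h$ oscillates by at most $2\tau\le2\varepsilon$ on each cube, so (b) follows.

For two inputs $z,z'$, let $y,y'$ be the minimizers, $r=Ag_y-Az$ and $r'=Ag_{y'}-Az'$ the residuals, and $u,u'$ the gradients of $\varrho$ there. Adding the two first-order optimality conditions and using \eqref{eq:strong} and \eqref{eq:pinsker}, we get
\[
\frac{\tau\|y-y'\|_1^2}{e\ell}\le-\langle u-u',Ag_y-Ag_{y'}\rangle\le-\tau\|u-u'\|_1^2+\|u-u'\|_1\|Az-Az'\|_\infty\le\frac{\|Az-Az'\|_\infty^2}{4\tau}.
\]
Hence $\|S(z)-S(z')\|_\infty\le\|y-y'\|_1\le\ell^{3/2}\varepsilon^{-1}\|Az-Az'\|_\infty$, which gives (c). The same chain shows that $u$ is Lipschitz in $z$.

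\emph{Step 5: the case $p=2$.} Let $\bar z$ be the metric projection of $z$ onto $\conv\{g_1,\dots,g_N\}$, which is $1$-Lipschitz in $z$. Let $y(z)$ be the unique minimizer of $\|g_y-\bar z\|_2^2/(12\varepsilon)+\tau\Psi(y)$ over $\Delta_N$. Comparing with the coefficients of $\bar z$ gives $\|S(z)-\bar z\|_2\le6\varepsilon$. This implies (b), and it shows that $u=(S(z)-\bar z)/(6\varepsilon)$ satisfies $\|u\|_{L_1}\le\|u\|_{L_2}\le1$. Adding the optimality conditions for two inputs yields
\[
\|S(z)-S(z')\|_2^2+\frac{6\varepsilon\tau}{e\ell}\|y-y'\|_1^2\le\langle\bar z-\bar z',S(z)-S(z')\rangle.
\]
So $S$ is $1$-Lipschitz, and $y$ and $u$ are Lipschitz.

\emph{Step 6: sparsity.} In both cases, the gradient of the first term of the objective at $y(z)$ is a vector $f(z)\in\mathcal F$ that is Lipschitz in $z$. If $y_i(z)>0$, then the $i$-th partial derivative of the objective is minimal among all indices. With $\zeta_i=\xi_i-f_i(z)/\tau$, Step 3 therefore gives $\zeta_i\ge\max_{i'}\zeta_{i'}-2$. Define
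\[
v_i(z)=\min\big\{1,\ (\zeta_i-\max_{i'}\zeta_{i'}+3)_+\big\}.
\]
This map is Lipschitz, and it satisfies (a) by Step 2.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:exponent}}

We approximate linearly first and apply Lemma \ref{lem:sparse} to the remainder.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Constants may depend on $d$ and $s$. We may assume that $n$ is large, since $T=0$ has error at most one. Partition $\Omega$ into cubes of side $h\asymp n^{-1/d}$ such that the piecewise polynomials of degree less than $\lceil s\rceil$ form a space of dimension at most $n/2$. Let $V$ be the orthogonal projection onto this space. By scaling to a reference cube, $V$ has norm at most some $\gamma_0$ on every $L_p$. For a wave $g$ as in \eqref{eq:wave}, Taylor's theorem gives
\[
\|g-Vg\|_\infty\le C(1+\|\omega\|_1)^{-s}\min\{1,h\|\omega\|_1\}^{\lceil s\rceil}\le Ch^s=:\beta.
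\]
Taking mixtures proves (i).

Waves with $\|\omega\|_1>(n/\beta)^{1/s}$ have norm at most $\beta/n$. Discretizing the frequencies and phases of the others, we obtain a symmetric family of $N\le n^C$ waves $\tilde g_i$, with frequencies at most $n^C$, whose convex hull approximates every element of $\B^s$ uniformly within $\beta/n$. The functions $g_i=(\tilde g_i-V\tilde g_i)/\beta$ are bounded by one and $n^C$-Lipschitz on each cube. After refining the partition to $m\le n^C$ cubes, Lemma \ref{lem:sparse} applies with $\ell=C\log n$ for every $\varepsilon\in[1/n,1)$. For $p\in\{2,\infty\}$, define
\[
T(z)=Vz+\beta S\big((z-Vz)/\beta\big).
\]
If $f\in\B^s$, then $(f-Vf)/\beta$ is within $(1+\gamma_0)/n$ of $\conv\{g_i\}$. By (b), $\|T(f)-f\|_p\le C\beta\varepsilon$.

As parameters we use the coefficients of $Vz$ and the power sums $\sum_ii^ry_i$ for $0\le r<2\kappa$, where $y=y((z-Vz)/\beta)$. They are continuous in $z$. They determine $T(z)$, because $y$ has at most $\kappa$ nonzero entries and Vandermonde matrices are invertible. Their number is at most $n$ if $\varepsilon\ge C_1\log^2n/\sqrt n$ with $C_1$ large enough.

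For $p=2$, the two summands of $T$ take values in orthogonal subspaces, so $T$ is $1$-Lipschitz. Choosing $\varepsilon=C_1\log^2n/\sqrt n$ proves (ii).

For $p=\infty$, the Lipschitz constant is at most $\gamma_0+(1+\gamma_0)\ell^{3/2}/\varepsilon\le C_1\log^2n/\varepsilon$, after increasing $C_1$. Choose $\varepsilon=C_1\log^2n/\min\{\gamma,\sqrt n\}$. This proves (iii) if $\varepsilon<1$. Otherwise (iii) follows from (i).

The last method, with $\gamma=\sqrt n$, uses only $Vz$ and the averages of $z-Vz$ over $m\le n^C$ equal cubes. It is therefore defined and $n^C$-stable on every $L_p$, which proves (iv).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exponent}]
For $p\ne2$, combine Theorem \ref{thm:Lp} with Theorem \ref{thm:upper}(i). For $p=2$, the upper bound is Theorem \ref{thm:upper}(ii), and the lower bound is the standard argument of \cite{dhm}. Take $n+1$ orthonormal functions $\sqrt2\cos(2\pi\omega\cdot x)$ with integer frequencies $\|\omega\|_1\le Cn^{1/d}$. By the Cauchy--Schwarz inequality, the sphere of radius $\rho=cn^{-1/2-s/d}$ in their span lies in $\B^s$. The Borsuk--Ulam theorem gives $f$ on this sphere with $\Gamma(f)=\Gamma(-f)$. The error at $f$ or at $-f$ is then at least $\rho$.
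\end{proof}

\subsection{Proof of Theorem \ref{thm:networks}}

Lemma \ref{lem:sparse} selects few neurons from a large list, but the selection changes with the input. We have to place the selected neurons in a fixed small architecture without creating jumps in the weights. The set system in the following proof is that of \cite{kg}.

\begin{Lemma}\label{lem:slots}
For $N\ge3$ and $\kappa\in\N$, there are $R\le C\kappa\log N$ Lipschitz maps $v\mapsto v^r$ from $[0,1]^N$ to itself, $r=1,\dots,R$, with the following properties. Each $v^r$ has at most one nonzero entry, and $\sum_rv^r=v$ whenever $v$ has at most $\kappa$ nonzero entries.
\end{Lemma}

\begin{proof}
Given sets $A_1,\dots,A_R,U_0\subset\{1,\dots,N\}$, let $U_r=U_{r-1}\setminus A_r$ if $|U_{r-1}\cap A_r|=1$, and $U_r=U_{r-1}$ otherwise. We first choose the $A_r$ so that $U_R=\emptyset$ whenever $|U_0|\le\kappa$.

Use one phase for each $u=\kappa,\lfloor\kappa/2\rfloor,\lfloor\kappa/4\rfloor,\dots,1$. It consists of $R_u=\lceil40u\log N\rceil$ random sets, each containing every index independently with probability $1/u$. While the current set has size in $(u/2,u]$, a step removes an element with probability at least $1/(2e)$. By the exponential Markov inequality for the binomial distribution, a given set of size at most $u$ retains more than $u/2$ elements with probability at most $e^{u-R_u/10}\le N^{-3u}$. There are at most $N^{2u}$ such sets, so one choice of the phase works for all of them. Concatenating the phases gives the $A_r$.

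Now start with $w^0=v$, and define
\[
w^r_i=\min\Big\{w_i^{r-1},\ \max_{i'\in A_r\setminus\{i\}}w_{i'}^{r-1}\Big\}\quad(i\in A_r),\qquad w_i^r=w_i^{r-1}\quad(i\notin A_r),
\]
where the empty maximum is zero. The differences $v^r=w^{r-1}-w^r$ are nonnegative and Lipschitz in $v$. Only an entry that is the strict maximum on $A_r$ can change, so $v^r$ has at most one nonzero entry. If $U_0$ is the support of $v$, induction shows that $w^r$ is supported in $U_r$. Hence $w^R=0$ when $|U_0|\le\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:networks}]
\emph{Step 1: a finite list of neurons.} Let $L=\lceil84/\varepsilon\rceil$ and $\operatorname{ramp}(t)=t_+-(t-1)_+$. Let $g_1,\dots,g_N$ be the functions
\[
\pm\operatorname{ramp}(Lw\cdot x-l),\qquad w\in(dL)^{-1}\Z^d,\quad\|w\|_1\le1,\quad l\in\{-L-1,\dots,L-1\}.
\]
Then $\log N\le C\lambda$. A wave \eqref{eq:wave} with $s=1$ has the form $\psi(w\cdot x)$, where $\|w\|_1\le1$, $|\psi|\le1$, and $\psi$ is $2\pi$-Lipschitz. Round $w$ towards zero to the grid above, and replace $\psi$ on $[-1,1]$ by its piecewise linear interpolant
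\[
\psi(-1)\operatorname{ramp}(Lt+L+1)+\sum_{l=-L}^{L-1}\Big(\psi\big(\tfrac{l+1}L\big)-\psi\big(\tfrac lL\big)\Big)\operatorname{ramp}(Lt-l).
\]
The total error is at most $4\pi/L$, and the absolute values of the coefficients sum to at most $1+4\pi\le14$. So for every $f\in\B^1$ there is $h\in\conv\{g_i\}$ with $\|f/14-h\|_\infty\le1/L$.

\emph{Step 2: the learned function.} The $g_i$ are $L$-Lipschitz for the maximum norm on $\Omega$. Lemma \ref{lem:sparse} therefore applies with accuracy $\varepsilon'=\varepsilon/168$, cubes of side $1/\lceil L\ell/\varepsilon'\rceil$, and $\ell=C\lambda$ for a sufficiently large absolute constant $C$. Set $T(z)=14S(z/14)$. By (b),
\[
\|T(z)-f\|_p\le84\varepsilon'+\frac{42}L+2\|z-f\|_p\le\varepsilon+2\|z-f\|_p.
\]
By (c), $T$ has the stated Lipschitz constants.

\emph{Step 3: the weights.} Write $g_i(x)=\epsilon_i\operatorname{ramp}(w_i\cdot x+b_i)$ with signs $\epsilon_i$. Let $y=y(z/14)$ and $v=v(z/14)$, and decompose $v=\sum_{r=1}^Rv^r$ by Lemma \ref{lem:slots}. Here $R\le C\lambda^5\varepsilon^{-2}$. Define
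\[
\alpha_{r,i}=\frac{(v_i^r-\frac1{2R})_+}{\max\big\{\frac12,\ \sum_{r'}(v_i^{r'}-\frac1{2R})_+\big\}}.
\]
If $y_i>0$, then $v_i=1$. The sum in the denominator is then at least $\frac12$, so $\sum_r\alpha_{r,i}=1$. Give the $r$-th ramp the outer weight and inner weights
\[
a^{(r)}=14\sum_i\alpha_{r,i}\,\epsilon_iy_i,\qquad(w^{(r)},b^{(r)})=\sum_i\min\{1,2Rv_i^r\}\,(w_i,b_i).
\]
These are Lipschitz in $z$, since all factors are bounded and Lipschitz and the denominators are at least $\frac12$. If $\alpha_{r,i}>0$, then $i$ is the only index with $v_i^r>0$, and $v_i^r>\frac1{2R}$. In this case $(w^{(r)},b^{(r)})=(w_i,b_i)$. Consequently,
\[
\sum_{r=1}^Ra^{(r)}\operatorname{ramp}(w^{(r)}\cdot x+b^{(r)})=14\sum_iy_ig_i(x)=T(z)(x).
\]
Each ramp is a difference of two ReLU neurons. This defines a Lipschitz map $\Gamma$ into the networks with $n=2R$ neurons such that $\mathcal R\circ\Gamma=T$.
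\end{proof}

\end{document}
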